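# The Price of Reading in Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine that learns rules from text can check them only against text. For a single rule this suffices, as long as the author does not conceal too many of the rule's mistakes. For rules chained in $d$ layers, the known iterative learning strategy asks for an accuracy that tightens exponentially with $d$, and is therefore restricted to a constant number of layers.

We show that such a cost is inherent when concealment is bounded layer by layer. For every fixed $d$ we construct domains with $n$ attributes in which $d$ layers of monotone linear threshold rules are perfectly sound and complete, and concealment is below any prescribed positive constant at every layer. Yet every learner needs $\Omega((n/\log^3 n)^d)$ pieces of text to become approximately sound and complete. The bound is unconditional, and holds for learners with unlimited time and arbitrary output. It remains $n^{\Omega(d)}$ for all $d\le n^{1/6}$.

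We also determine exactly how much error consistency can hide under layerwise concealment. This shows that the exponent $d$ is optimal for the task used in the lower bound, that of choosing between two knowledge bases. Finally, we show that the exponential cost in text disappears if concealment stays bounded when rules are deleted.

## 1 Introduction

Much of what a reader takes from a piece of text is never stated in it. Michael [2009] formalizes this by treating text as a partial record of a hidden event, and asking the reader to recover the rest of the event with rules learned from other texts. No teacher is available. The only evidence in favor of a rule is that the corpus rarely contradicts it.

Such evidence has a precise value. Suppose that whenever a rule makes a wrong prediction, the text states the predicted attribute with probability at least $\eta$. The rule is then wrong at most $1/\eta$ times as often as it is contradicted [Michael, 2007; 2010]. The quantity $1-\eta$ is the *degree of concealment*. Bounds on it also underlie later work on learning for reasoning [Juba, 2019; Ge and Juba, 2026].

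Rules recover more when they are chained. Michael [2009, Theorem 6.1] learns them one layer at a time, training each layer on texts extended with the conclusions of the earlier ones (see also [Michael, 2008; 2014]). Every layer must be far more accurate than the next, so the number of layers is held constant. This restriction might appear to come from the method alone. Errors merely add up along a chain when its rules are learned from complete examples [Valiant, 2000; see also Rivest and Sloan, 1994]. Likewise, fully observed chains of thought can be learned from a number of examples that barely depends on their length [Joshi *et al.*, 2025].

In this work we show that with partial observations the cost of depth can be statistical. We grant every layer the bounded concealment that makes a single layer learnable. We then prove that each layer can still multiply the required amount of text by a factor nearly linear in the number of attributes. The rules are monotone linear thresholds, and the learner may be told everything about the domain except one bit. In particular, no polynomial amount of text suffices once the number of layers is unbounded.

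The reason is that two mistakes can cancel. The texts that test a rule may be ones on which a premise of that rule has to be inferred. If the earlier rule and the later rule are both wrong, the test is passed. The later rule is then trusted on other texts, where its premises are stated and nothing cancels its mistake. A single earlier mistake can vouch in this way for all rules of the next layer at once.

To our knowledge, no lower bound that grows with the number of layers was known in this framework. The closest result that we know concerns gradual self-training, where Kumar *et al.* [2020] show that the error of that particular algorithm can grow exponentially with the number of steps. Our bound applies to all learners, and its base grows with the number of attributes.

## 2 Text, Rules, and What Authors Conceal

We follow the model of Michael [2009]. Fix $n$ attributes. An ***event*** is a string $\texttt{evn}\in\{0,1\}^n$ drawn from a distribution $\mathcal D$. A ***sensor*** maps it stochastically to a ***text*** $\texttt{txt}\in\{0,1,\star\}^n$. An attribute is ***masked*** in a text if its value is $\star$, and ***noisy*** if its value is the opposite of that in the event. Our sensors are ***noiseless***: they only mask. The ***mask*** of a text is its set of masked attributes.

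A ***rule*** $(\varphi)\equiv x$ has a head attribute $x$ and a body $\varphi$ over the other attributes. It ***predicts*** $v$ on a text if $\varphi$ equals $v$ on all completions of the text, and abstains if there is no such $v$. The prediction is ***wrong*** if it differs from the value of $x$ in the event. It is a ***conflict*** if the text gives $x$ the value $1-v$. A ***linear threshold*** rule has a body of the form $\sum_i v_ix_i\ge v_0$, and is ***monotone*** if the coefficients of the attributes are non-negative.

A ***knowledge base*** $\varrho$ is a sequence of layers, each with at most one rule per head. The rules of a layer are applied in parallel, their predictions fill in masked heads, and the extended text is passed to the next layer. Our results do not depend on which value is kept after a conflict.

Given a set of ***target*** attributes, $\varrho$ is ***$(1-\varepsilon)$-sound*** if some target ends up noisy with probability at most $\varepsilon$. It is ***$(1-\omega)$-complete*** if some target ends up masked with probability at most $\omega$. For a run of $\varrho$ on a random text, write

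$$\mathrm{err}(\varrho)=\Pr[\text{some rule makes a wrong prediction}],$$
$$\mathrm{con}(\varrho)=\Pr[\text{some rule has a conflict with the text it faces}].$$

Thus $\varrho$ is $(1-\mathrm{err}(\varrho))$-sound. Of the two quantities, a reader can observe only the second.

Throughout, $0<\eta<1$ and $\gamma=1-\eta$. The next definition says that the degree of concealment [Michael, 2007] is at most $\gamma$.

**Definition 1 (Revealing Sensors)** *A noiseless sensor is **$\eta$-revealing for** a rule if, for every event in the support of $\mathcal D$,*

$$\Pr[\text{wrong prediction, head masked}]\le\frac{\gamma}{\eta}\,\Pr[\text{wrong prediction, head not masked}].$$

The rules of layer $j+1$ see events through the author together with the first $j$ layers. Iterative learning aims to make this composite sensor behave as a noiseless one. Accordingly, in the ***vetted run*** of $\varrho$, whenever a rule makes a prediction, its head receives its true value. Let $\texttt{sense}^{\varrho}_j$ be the noiseless sensor that outputs the text after $j$ layers of the vetted run. Here $\texttt{sense}^{\varrho}_0$ is the author. The vetted run agrees with the actual run until the first wrong prediction, so vetting has no effect on a knowledge base that never errs.

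**Definition 2 (Layerwise Revealing Sensors)** *Let $\varrho$ have $d$ layers. A sensor is **$\eta$-revealing along** $\varrho$ if, for every $j$, $\texttt{sense}^{\varrho}_{j-1}$ is $\eta$-revealing for each rule in layer $j$. It is **fully $\eta$-revealing along** $\varrho$ if each of $\texttt{sense}^{\varrho}_0,\dots,\texttt{sense}^{\varrho}_d$ is $\eta$-revealing for every linear threshold rule, with any head and any coefficients.*

The upper bounds of the next section need only the first condition. Our lower bound holds even under the second.

## 3 How Much Does Consistency Certify?

We start by extending the relation between conflicts and wrong predictions from one rule to a knowledge base. For a single rule, the result below gives the known factor $1/\eta$.

**Theorem 3.1 (Consistency and Accuracy Across Layers)** *Let $n_1,\dots,n_d\ge1$, and let $\Gamma_j=\prod_{i\le j}(1+n_i\gamma/\eta)$.*

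*(i) If layer $j$ of $\varrho$ has $n_j$ rules for each $j$, and the sensor is $\eta$-revealing along $\varrho$, then $\mathrm{err}(\varrho)\le\Gamma_d\cdot\mathrm{con}(\varrho)$.*

*(ii) For every $0<\kappa\le1/\Gamma_d$, some distribution, sensor, and knowledge base of conjunctions meet these conditions with $\mathrm{con}(\varrho)=\kappa$ and $\mathrm{err}(\varrho)=\Gamma_d\,\kappa$.*

**Proof:** (i) Let $G_j$ be the set of outcomes in which the actual run has a conflict in any layer, or a wrong prediction in its first $j$ layers. Then $\Pr[G_0]=\mathrm{con}(\varrho)$ and $\Pr[G_d]\ge\mathrm{err}(\varrho)$.

Consider a rule of layer $j$. Suppose that in the vetted run it is wrong and its head is not masked. Either an earlier prediction was wrong, or the two runs agree so far and the rule has a conflict. In both cases $G_{j-1}$ holds. By Definition 1, the probability that the rule is wrong in the vetted run with its head masked is at most $(\gamma/\eta)\Pr[G_{j-1}]$.

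In $G_j\setminus G_{j-1}$ the two runs agree before layer $j$, and some rule of that layer is wrong with its head masked. Hence $\Pr[G_j]\le(1+n_j\gamma/\eta)\Pr[G_{j-1}]$, and the claim follows.

(ii) Take attributes $z_{j,s}$ and $t_{j,s}$ for $j\le d$ and $s\le n_j$. In the only event, every $z$ is $1$ and every $t$ is $0$. Layer $j$ contains the rules

$$\Big(z_{j,s}\wedge\bigwedge_{j'<j}\ \bigwedge_{s'}\overline{t_{j',s'}}\Big)\equiv t_{j,s}.$$

With probability $\kappa$ the author masks nothing. For each $(j,s)$, with probability $(\gamma/\eta)\kappa\Gamma_{j-1}$, she writes the text $T_{j,s}$ that masks $t_{j,s}$ and every $z_{j',s'}$ with $j'\le j$ other than $z_{j,s}$. These probabilities sum to $\kappa\Gamma_d$. Otherwise she masks every $z$, and all rules abstain.

The complete text causes a conflict. On $T_{j,s}$, the only prediction in the first $j$ layers is the wrong prediction $t_{j,s}=1$. Because of it, all later rules predict $0$ and agree with the text. So $\mathrm{con}(\varrho)=\kappa$ and $\mathrm{err}(\varrho)=\kappa\Gamma_d$.

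In the vetted run, the rule for $t_{j,s}$ is wrong with its head stated on the complete text and on every $T_{j',s'}$ with $j'<j$. These have total probability $\kappa\Gamma_{j-1}$. It is wrong with its head masked only on $T_{j,s}$. Definition 1 therefore holds with equality. □

**Corollary 3.2 (A Sufficient Corpus)** *Let $\mathcal K$ be a finite family of knowledge bases with $d$ layers. Draw a corpus of*

$$m\ \ge\ \frac{(1+n\gamma/\eta)^d}{\varepsilon}\,\ln\frac{2|\mathcal K|}{\delta}$$

*independent texts. With probability at least $1-\delta$, the following holds for every $\varrho\in\mathcal K$ along which the sensor is $\eta$-revealing. If $\varrho$ has no conflict on the corpus, it is $(1-\varepsilon)$-sound. If it leaves no target masked on the corpus, it is $(1-\varepsilon)$-complete.*

**Proof:** A property of texts that has probability above $\varepsilon/(1+n\gamma/\eta)^d$ is absent from the corpus with probability at most $\delta/(2|\mathcal K|)$. Take a union bound over the two properties and the members of $\mathcal K$, and apply Theorem 3.1(i). □

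Fix $d$, $\eta$, $\varepsilon$, and $\delta$. Suppose that the sensor is $\eta$-revealing along two candidates, one of which never errs and is $1$-complete. Then $O(n^d)$ texts suffice to choose a good one. There are $2^{O(n^2)}$ linear threshold functions [Muroga, 1971], so $O(n^{d+3})$ texts make the corollary hold for all linear threshold knowledge bases at once.

## 4 Two Realities that Read Alike

Theorem 3.1(ii) shows that one test can be fooled. It does not show that learning is hard, since a learner may examine the corpus in other ways. Its author also conceals heavily from rules outside the knowledge base. Our main result removes both limitations. Call any map from texts to texts a ***reader***.

**Theorem 4.1 (The Price of Depth)** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le d\le n^{1/6}$. There exist*

- *a number $\lambda\ge cn/(d^4\ln^3n)$,*
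- *a noiseless sensor, a target set, and distributions $\mathcal D_0,\mathcal D_1$ over $n$ attributes, and*
- *knowledge bases $\varrho_0,\varrho_1$ with $d$ layers of monotone linear threshold rules, differing only in their thresholds,*

*with these properties for each $\theta\in\{0,1\}$.*

*(i) Every rule of $\varrho_\theta$ holds in every event of $\mathcal D_\theta$, and $\varrho_\theta$ is $1$-sound and $1$-complete under $\mathcal D_\theta$.*

*(ii) Under $\mathcal D_\theta$, the sensor is fully $\eta$-revealing along both $\varrho_0$ and $\varrho_1$.*

*(iii) Under $\mathcal D_\theta$, $\mathrm{con}(\varrho_{1-\theta})\le\lambda^{-d}/4$, yet $\varrho_{1-\theta}$ leaves a target noisy with probability above $2/5$.*

*Moreover:*

*(iv) Consider any randomized learner that receives at most $\lambda^d$ independent texts. Under one of the two distributions, with probability above $1/3$, it returns a reader that leaves some target noisy or masked with probability above $1/5$.*

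The targets will form $d$ rows, each computed from the preceding row and some side information. The two realities differ by a shift of one unit in each target's threshold. We alternate the direction of the shift from row to row, so that a mistake in one row cancels the shift in the next.

The side information of a target is stored in a *lock*, which hides it even when most of its attributes are stated. This uses the standard idea of additive secret sharing over the integers. (That erasures can hide the disagreement between halfspaces is also a theme of [Erasures, 2026].)

**Parameters.** Let

$$k=\left\lceil\frac{16(d+1)\ln n}{\gamma}\right\rceil,\qquad w=\left\lfloor\frac{n}{3dk^3}\right\rfloor,\qquad\lambda=\frac{\gamma w}{8}.$$

Then $\lambda\ge cn/(d^4\ln^3n)$ for a suitable $c$. For large $n$ and $d\le n^{1/6}$ we also have

$$w\ge k,\qquad 16\le\lambda\le n,\qquad e^{-\gamma k/8}\le n^{-2d-2}.\tag{1}$$

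**Attributes.** For every ***row*** $j\in[d]$ and every $s\in[w]$ there is a target $t_{j,s}$ and a ***lock*** $(j,s)$.

A lock has $k$ ***parts***. Each part has $k$ ***shares*** of weight $2^\ell$ for each $\ell=0,\dots,k-1$. A share $\sigma$ is a bit, recorded in two attributes $u^0_\sigma$ and $u^1_\sigma$ that are equal in every event. A lock also has a ***checksum*** $Y_{j,s}$, an integer written in binary on $3k$ attributes.

This uses $dw(2k^3+3k+1)\le n$ attributes. Any remaining attributes are always $0$ and always stated.

Let $U_{j,s}$ be the weighted sum of the attributes $u^0_\sigma$ of lock $(j,s)$. Let $S_j=\sum_s t_{j,s}$, with $S_0=0$, and let $B=k^22^k+w$. In reality $\theta$, put $b_j=(\theta+j)\bmod2$. The checksums are determined by the targets and shares through

$$Y_{j,s}+U_{j,s}+S_{j-1}=B+t_{j,s}-b_j.\tag{2}$$

This gives $0\le Y_{j,s}\le B+1<2^{3k}$, as required.

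**Rules.** Layer $j$ of $\varrho_\theta$ contains, for every $s$, the rule

$$\big(Y_{j,s}+U_{j,s}+S_{j-1}\ \ge\ B+1-b_j\big)\equiv t_{j,s}.\tag{3}$$

If $j<d$, it also contains $(u^0_\sigma)\equiv u^1_\sigma$ and $(u^1_\sigma)\equiv u^0_\sigma$ for every share $\sigma$ in row $j+1$. All these are monotone linear threshold rules, and they hold in reality $\theta$.

**Masks.** The author makes the following choices, independently of each other and of everything else. She ***marks*** each share with probability $\gamma$. She picks a uniform side $c_\sigma\in\{0,1\}$ for each share, and a uniform index $i_j\in[k]$ for each row.

To ***seal*** a lock in row $j$ is to mask both attributes of every marked share in its part $i_j$. To seal a row is to seal all of its locks. To ***split*** a row is to mask $u^{c_\sigma}_\sigma$ for every marked share $\sigma$ in the row. Checksums are never masked. There are three kinds of text.

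- A ***complete*** text masks nothing.
- A ***plain*** text seals every row.
- A ***$(j,s)$-text*** masks $t_{j,s}$. It seals every lock except lock $(j,s)$ and the locks of row $j+1$. In addition, it splits row $j$ if $j\ge2$, and row $j+1$ if $j<d$.

**Distributions.** Let

$$p_j=\lambda^{j-d}/w\quad(1\le j\le d),\qquad p_0=p_1/\gamma=\lambda^{-d}/8.$$

In reality $\theta$, an event and its text are drawn together as follows.

1. Choose the kind: complete with probability $p_0$, each $(j,s)$ with probability $p_j/2$, and plain otherwise. Since $\lambda\ge16$, the plain kind has probability at least $1-\frac1{128}-\frac8{15}>\frac14$.
2. Draw all shares and targets as independent fair bits, except that $t_{j,s}$ is set to $b_j$ if the kind is $(j,s)$. Compute the checksums from (2).
3. Call the event ***regular*** if every row $j$ has at least $w/4$ targets equal to $b_j$. If it is regular, write a text of the chosen kind. Otherwise write a complete text.

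Let $\mathcal D_\theta$ be the law of the event, and let the sensor be the conditional law of the text given the event. By (2) the supports of $\mathcal D_0$ and $\mathcal D_1$ are disjoint, so one sensor serves both. On all other events, let it mask nothing. By Hoeffding's inequality, the event is irregular with probability at most $de^{-w/8}$.

**Lemma 4.2 (Evolution of Masks)** *In the vetted run of either knowledge base, complete and plain texts do not change. In a $(j,s)$-text, the masks due only to splitting a row $j'$ are removed by layer $j'-1$, and $t_{j,s}$ is filled in by layer $j$. Nothing else changes.*

**Proof:** The attributes of a share in row $j'$ are heads only in layer $j'-1$. There they are filled in exactly when one of the two is stated. The only masked target is $t_{j,s}$, which is a head only in layer $j$. By then its whole body is known: lock $(j,s)$ is not sealed, row $j$ is no longer split, and the targets of row $j-1$ are stated. □

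Since $\varrho_\theta$ never errs under $\mathcal D_\theta$, its vetted run is its actual run. This proves Theorem 4.1(i).

**Lemma 4.3 (Indistinguishable Texts)** *The laws of a text under $\mathcal D_0$ and under $\mathcal D_1$ have total variation distance at most $\lambda^{-d}/4$.*

**Proof:** Ignore the test for regularity, at a cost of at most $2de^{-w/8}$. The complete kind contributes at most $p_0$.

For the other kinds, condition on the kind, the author's choices, the stated targets, and the values of all shares that have a stated attribute. These have the same joint law in both realities. They determine the whole text except the checksums.

Unsealed locks occur only in a $(j,s)$-text, and all their shares have been fixed. Since $t_{j,s}=b_j$ and $b_j+b_{j+1}=1$, equation (2) gives

$$Y_{j,s}=B-U_{j,s}-S_{j-1},$$
$$Y_{j+1,s'}=B+t_{j+1,s'}-1-U_{j+1,s'}-\sum_{s''\ne s}t_{j,s''}.$$

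Neither expression depends on $\theta$.

For a sealed lock, equation (2) involves no masked target. Its checksum is a constant minus the weighted sum of its fully masked shares, and the constant differs by one between the two realities. These sums are independent across locks.

Except with probability $k(1-\gamma)^k$, the sealed part of a given lock has a marked share of every weight. One such share per weight contributes a summand that is uniform on $\{0,\dots,2^k-1\}$ and independent of the rest. A shift by one then changes the law of the checksum by at most $2^{-k}$.

By (1), the total distance is at most

$$p_0+2de^{-w/8}+dw\big(ke^{-\gamma k}+2^{-k}\big)\ \le\ \frac{\lambda^{-d}}8+n\,e^{-\gamma k/8}\ \le\ \frac{\lambda^{-d}}4.\qquad\square$$

## 5 The Necessity of a Large Corpus

It remains to show that our author is revealing. The danger is that some rule singles out the $(j,s)$-texts, on which $t_{j,s}$ is masked. We show that linear threshold rules cannot do this.

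Call a family $H$ of masks a ***budget*** if $H=\{M:\sum_{x\in M}a_x<\beta\}$ for some costs $a_x\ge0$ and some real $\beta$. A budget is closed under taking subsets. If we fix which attributes are masked outside some set, a budget induces a budget on that set.

**Lemma 5.1 (Rules as Budgets)** *Fix an event and a linear threshold rule. The masks under which the rule makes a wrong prediction form a budget.*

**Proof:** On a noiseless text the rule can only predict $\varphi(\texttt{evn})$. If this value is correct, the family is empty, and we take $\beta=0$. Otherwise the rule is wrong whenever it predicts.

Let $a_x$ be the largest amount by which changing $x$ can move the body's linear form towards the other side of the threshold. The rule predicts exactly when $\sum_{x\in M}a_x$ is too small to cross the threshold. There are finitely many masks, so this condition can be written as a strict inequality. □

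Splitting a row destroys no information, whereas sealing it does. Even so, a budget cannot strongly prefer split rows to sealed ones. The underlying weakness of thresholds on conjunctions of disjunctions goes back to Minsky and Papert [1969]. We need the following quantitative form. Put $\zeta=e^{1-\gamma k/8}$, so that $\zeta\le\lambda^{-d}$ by (1).

**Lemma 5.2 (Sealing Imitates Splitting)** *Let $M_{\rm split}$ be the random mask obtained by splitting a row, and $M_{\rm seal}$ the one obtained by sealing it. For every budget $H$ on the attributes of the row,*

$$\Pr[M_{\rm split}\in H]\le2\Pr[M_{\rm seal}\in H]+\zeta.$$

**Proof:** We may assume that $H$ is non-empty, and scale so that $\beta=1$. Let $W_i$ be the total cost of the attributes in part $i$, over all locks of the row. Call $i$ heavy if $W_i\ge1$.

If at most half the indices are heavy, then with probability at least $1/2$ the sealed index is not heavy. In that case $M_{\rm seal}\in H$, and the claim follows.

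Otherwise, let $X_i$ be the cost of the attributes of part $i$ that splitting masks. The $X_i$ are independent, with $0\le X_i\le W_i$ and $\mathbb E[X_i]=\gamma W_i/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, every heavy $i$ satisfies $\mathbb E[e^{-X_i/W_i}]\le1-\gamma/4$. By Markov's inequality,

$$\Pr[M_{\rm split}\in H]\le\Pr\Big[\sum_{i\text{ heavy}}X_i/W_i<1\Big]\le e\,(1-\gamma/4)^{k/2}\le\zeta.\qquad\square$$

**Proof of Theorem 4.1(ii):** Irregular events yield complete texts. So fix a regular event, a number $r\in\{0,\dots,d\}$ of layers, a head $x$, and a non-empty budget $H$. Let $M$ be the mask after $r$ layers of the vetted run. By Lemma 4.2 it is the same for both knowledge bases. By Lemma 5.1 it suffices to show that

$$\Pr[M\in H,\ x\in M]\le\frac\gamma\eta\Pr[M\in H,\ x\notin M].\tag{4}$$

This is trivial if $x$ is never masked.

Suppose that $x$ records a share $\sigma$. Fix the kind, and all the author's choices except whether $\sigma$ is marked. If $x\in M$, then $\sigma$ is marked. Unmarking it removes the attributes of $\sigma$ from $M$ and changes nothing else, so it preserves membership in $H$. The two choices have probabilities $\gamma$ and $\eta$, and (4) follows.

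Now let $x=t_{j,s}$. This attribute is masked only in a $(j,s)$-text, and only while $r\le j-1$. By Bayes' rule, given the event, the kinds have probabilities proportional to the following masses:

- $p_0$ for the complete kind;
- at least $1/4$ for the plain kind;
- $p_{j'}$ for each kind $(j',s')$ with $t_{j',s'}=b_{j'}$, and $0$ for the other kinds.

Let $L$ and $R$ be the probabilities on the left and the right of (4), computed with these unnormalized masses. We show that $L\le\gamma R$, which is enough. The empty mask lies in $H$, so complete texts contribute $p_0$ to $R$. Since $p_j\le1/w=\gamma/(8\lambda)$, we have

$$4p_j\le\gamma/4,\qquad3\zeta p_j\le\gamma p_0.\tag{5}$$

*Case $j=1$.* Here $L\le p_1=\gamma p_0\le\gamma R$.

*Case $j\ge2$ and $r\le j-2$.* Let $P$ be the probability that the mask of a plain text lies in $H$. The mask of a $(j,s)$-text contains the mask obtained by splitting rows $j$ and $j+1$ and sealing all other rows. (Omit row $j+1$ if $j=d$.)

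Different rows use independent choices. We may therefore apply Lemma 5.2 to each split row in turn, conditioning on the other rows. With (5) this gives

$$L\le p_j(4P+3\zeta)\le\gamma(P/4+p_0)\le\gamma R.$$

*Case $j\ge2$ and $r=j-1$.* Let $M^*$ be the mask obtained by sealing every row other than row $j$, and let $Q=\Pr[M^*\in H]$.

The mask of a $(j,s)$-text now contains the mask obtained by splitting row $j+1$, if it exists, and sealing every row other than $j$ and $j+1$. Lemma 5.2 gives $L\le p_j(2Q+\zeta)$.

Consider next a $(j-1,s')$-text after $j-1$ layers. By Lemma 4.2, its masked target has been filled in, and no row is split any longer. Row $j$ was never sealed. Its mask is thus contained in $M^*$, and does not contain $x$.

By regularity, at least $w/4$ of these kinds have mass $p_{j-1}$. Hence $R\ge(w/4)p_{j-1}Q+p_0$. Since $\gamma(w/4)p_{j-1}=2\lambda p_{j-1}=2p_j$, we conclude from (5) that

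$$\gamma R\ \ge\ 2p_jQ+\gamma p_0\ \ge\ L.\qquad\square$$

The last case is the source of the growth. Each text of row $j-1$ serves as evidence for all $w$ targets of row $j$, which permits $p_j=\lambda p_{j-1}$.

**Proof of Theorem 4.1(iii) and (iv):** Let $Z$ be the set of texts that mask a target of row $d$. These are the $(d,s)$-texts, whose kinds have total probability $1/2$. The probability of an irregular event and the distance in Lemma 4.3 are each at most $1/64$. In particular, $Z$ has probability at least $1/2-1/64$ in both realities.

Whether $\varrho_{1-\theta}$ has a conflict depends only on the text, and it has none under $\mathcal D_{1-\theta}$. Lemma 4.3 gives $\mathrm{con}(\varrho_{1-\theta})\le\lambda^{-d}/4$ under $\mathcal D_\theta$.

Take a $(d,s)$-text on which $\varrho_{1-\theta}$ has no conflict. The linear form in its rule (3) for $t_{d,s}$ is fully known and equals $B$. The rule therefore predicts the value that $b_d$ has in reality $1-\theta$, which is wrong. This happens with probability at least $1/2-2/64>2/5$, proving (iii).

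For (iv) we use the two-point method [Le Cam, 1973]. Fix a reader. Let $Z_\theta$ be the set of texts in $Z$ on which it fails to give the masked target the value that $b_d$ has in reality $\theta$. These two values differ, so $Z_0\cup Z_1=Z$. By Lemma 4.3,

$$\Pr_{\mathcal D_0}[Z_0]+\Pr_{\mathcal D_1}[Z_1]\ \ge\ \Pr_{\mathcal D_0}[Z]-\frac1{64}\ >\ \frac25.$$

Thus no reader fails with probability at most $1/5$ in both realities.

The laws of a corpus of at most $\lambda^d$ texts are at distance at most $1/4$. The learner's probabilities of success in the two realities therefore sum to at most $5/4$. One of them is at most $5/8<2/3$. □

For fixed $d$ and $\eta$, choosing between two knowledge bases can thus require $\Omega((n/\ln^3n)^d)$ texts, while $O(n^d)$ suffice by Corollary 3.2. For $d=n^{o(1)}$, both bounds are $n^{(1\pm o(1))d}$. For all $d\le n^{1/6}$, the lower bound is at least $n^{d/4}$.

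Every layer in these domains is easy in isolation. Given the true earlier layers, each head is a monotone linear threshold function observed through a noiseless revealing sensor. An accurate rule for it can then be learned in polynomial time [Michael, 2009, Theorems 4.1 and 4.2]. Nevertheless, a corpus of $\lambda^d$ texts is consistent with every layer of the wrong knowledge base with probability at least $3/4$. A learner can of course remain sound by abstaining, but it then gives up the inferences that the layers were meant to provide.

## 6 When Is Depth Affordable?

We have assumed that concealment is bounded at every layer. We now consider a weaker assumption and a stronger one.

The weaker assumption bounds only the concealment of the author. This is all that is needed for a single layer. For two layers, it is far from enough.

**Corollary 6.1 (Revealing Authors Do Not Suffice)** *For every $\eta\in(0,1)$ and all large $n$, there are two distributions and a noiseless sensor that is $\eta$-revealing for every linear threshold rule under both, with the following properties. Each distribution has a $1$-sound and $1$-complete knowledge base with two layers of monotone linear threshold rules. Yet every learner that receives at most $2^{n^{1/6}}$ texts fails in the sense of Theorem 4.1(iv).*

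**Proof:** Use the domains of Theorem 4.1 with $d=\lfloor n^{1/6}\rfloor$, so that $\lambda^d\ge16^d\ge2^{n^{1/6}}$. Place all rules for shares in the first layer, and all rules (3) in the second. On a $(j,s)$-text, the first layer completes lock $(j,s)$, and the second recovers $t_{j,s}$. Part (ii) for $\texttt{sense}^{\varrho}_0$ and part (iv) do not depend on how the rules are arranged. □

Each text in our construction thus needs only two steps of inference. What is long is the chain of evidence, in which every row is tested with the help of the row before it.

The stronger assumption rules out this dependence. It asks that the evidence for a rule survive the withdrawal of other rules.

**Theorem 6.2 (Evidence that Survives Deletion)** *Let $\varrho$ have $N$ rules, in any number of layers. If the sensor is $\eta$-revealing along every knowledge base obtained from $\varrho$ by deleting zero or more rules, then*

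$$\mathrm{err}(\varrho)\le(1+N\gamma/\eta)\cdot\mathrm{con}(\varrho).$$

**Proof:** It suffices to prove the inequality for each fixed event. Call a rule faulty if its body and its head differ on that event. On a noiseless text, a prediction is wrong exactly when the rule making it is faulty. Let $\varrho'$ be $\varrho$ without its faulty rules. The run of $\varrho'$ is noiseless.

For a faulty rule $F$ in layer $j$, let $A_F$ be the set of outcomes in which $F$ would make a prediction on the text produced by the first $j-1$ layers of $\varrho'$. The runs of $\varrho$ and $\varrho'$ agree until the first wrong prediction. So $\varrho$ can err only if some $A_F$ holds.

Suppose that $\varrho$ has no conflict. By induction on layers, every value known in the run of $\varrho'$ is also present at the same point in the run of $\varrho$. Indeed, a prediction persists when masked attributes are filled in, and a prediction without a conflict leaves its head with the predicted value.

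It follows that if $A_F$ holds and the head of $F$ is known at that point in the run of $\varrho'$, then $\varrho$ has a conflict. Apply the hypothesis to $\varrho'$ with $F$ restored. The probability that $A_F$ holds with the head masked is then at most $\gamma/\eta$ times the probability of a conflict. Adding these terms over all faulty rules to the probability of a conflict gives the claim. □

Under this hypothesis, the factor $(1+n\gamma/\eta)^d$ in Corollary 3.2 can be replaced by $1+dn\gamma/\eta$. The hypothesis holds for every knowledge base if, given the event, the author states attributes independently, each with probability at least $\eta$. Stating the head of a rule can only add information to a vetted run, so the argument used for shares in Section 5 applies.

## 7 Conclusions

We asked whether the exponential cost of learning in layers can be avoided. When concealment is bounded layer by layer, it cannot. Even for monotone linear threshold rules, and with a single unknown bit, every layer can multiply the required amount of text by nearly the number of attributes. The restriction of iterative learning to a constant number of layers is therefore necessary, under this assumption, for any learner that must be approximately sound and complete with a polynomial corpus.

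The source of the cost is that rules are tested on the conclusions of other rules. When the evidence for each rule survives the deletion of the others, a polynomial corpus certifies linear threshold knowledge bases of any polynomial depth. Our upper bounds concern the amount of text only. They do not provide an efficient way to find a knowledge base without conflicts.
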